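\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{lemmaA}{Lemma A}

\begin{document}

\title{A short proof of the error formulae for kernel intensity estimation with a spatial covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a Poisson process whose intensity depends on a spatial covariate, Borrajo, Gonz\'alez-Manteiga and Mart\'inez-Miranda obtained the mean, the variance and the asymptotic mean squared error of a kernel estimator. In this paper we prove their theorem in about a page, from one identity for an average with a random number of terms. The original statement requires some corrections: two factors in the variance, a missing tail condition, and a remainder that is too small for some bandwidths. We show that the tail condition is necessary for the original bias and variance expansions, and we determine when the original remainder is valid for symmetric kernels with compact support. The same identity gives the exact bootstrap moments.
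\end{abstract}

\section{Introduction}
Spatial point processes model the positions of trees, wildfires or cases of a disease, when both the number of events and their locations are random. The first quantity to be estimated is usually the intensity, and kernel smoothing does so without a parametric model.

\citet{Diggle1985} brought kernel smoothing to this problem. \citet{Cucala2006} divided the kernel sum by the observed number of events, $N$, and obtained a consistent estimator of the normalised intensity. \citet{Fuentes2016} carried this approach to the plane. For a deterministic normalisation, \citet{Lieshout2020} derived error expansions from product densities, allowing interaction between the events; those moment formulae do not cover the random divisor $N$.

Covariates enter through the estimators of \citet{Guan2008} and \citet{Baddeley2012}. \citet{BGM2017,BGM2020} combined the latter with Cucala's normalisation, arriving at an estimator close to that of \citet{Jones1991} for length-biased data. Their main result, Theorem 3.1, gives its mean, variance and mean squared error (MSE). Our numbering, comparisons and corrections all refer to the arXiv version, \citet{BGM2017}; we have not checked them against the journal version.

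The original proof transfers the process to the real line with the mapping theorem and the coarea formula. It then sums one Poisson series for the mean and, after expanding a double sum, another for the second moment. The variance is found by subtraction, and the expansions of the bias and the variance are finally recombined.

Our aim is to remove these steps. The estimator is an average of $N$ independent variables, so its mean squared distance to any constant can be written down at once. One choice of the constant gives the variance and another gives the MSE. A one-line inequality then disposes of all the exponential terms. The ingredients are classical. Conditioning on $N$ is already used by \citet{BGM2017}, who build on \citet{Cucala2006}; the identity is a form of the law of total variance; and the kernel integrals are expanded by Bochner's argument, see \citet[Theorem 1A]{Parzen1962}. What we contribute is the shorter route and the corrected statement.

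Section 2 defines the estimator. Section 3 states the theorem and compares it with the original formulation. Section 4 records two by-products of the proof, and Section 5 concludes. The proof of the theorem is in Appendix B and uses only the two elementary tools of Appendix A. Appendix C justifies the corrections and plays no part in that proof.

\section{Kernel intensity estimation}
Consider a Poisson process with events $X_1,\ldots,X_N$ in a region $W\subset\mathbb{R}^2$ of finite positive area. Its intensity is
\[
\lambda(u)=\rho(Z(u)),\qquad u\in W,
\]
where the covariate $Z:W\to\mathbb{R}$ is known and $\rho$ is not. We write $Z_i=Z(X_i)$ and $m=E[N]=\int_W\lambda(u)du\in(0,\infty)$. We also put
\[
G^\star(s)=\int_W1_{\{Z(u)\le s\}}du,\qquad g^\star=(G^\star)',\qquad S=\{s:g^\star(s)>0\}.
\]
The target is the density $f=\rho g^\star/m$. Given a kernel $K$ and a bandwidth $h>0$, with $K_h(t)=K(t/h)/h$, the estimator of \citet{BGM2017} is
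\[
\hat f_h(z)=\frac{g^\star(z)}{N}\sum_{i=1}^N\frac{K_h(z-Z_i)}{g^\star(Z_i)}\quad\mbox{if }N\neq0,
\qquad \hat f_h(z)=0\quad\mbox{if }N=0,
\]
and its error is measured by $MSE(h,z)=E[(\hat f_h(z)-f(z))^2]$.

If $g^\star(z)=0$, the estimator and its target both vanish and there is nothing to prove, so we fix $z\in S$. The values of $\rho$ outside $S$ have no effect on the process, and convolutions are accordingly taken over $S$:
\[
(L\circ\varphi)(z)=\int_SL(z-s)\varphi(s)ds.
\]

\section{Mean, variance and mean squared error}
We work under infill asymptotics: $W$ and $Z$ are fixed and $\rho=mr$ for a fixed function $r$, so that $f=rg^\star$. This is the rescaling used in Section 6 of \citet{BGM2017}. Limits are taken as $m\to\infty$ with $h=h(m)$. Integrals are Lebesgue integrals, and $K$ may take negative values. The conditions of the original theorem are:
\begin{itemize}
\item[(A.1)] $\int K(u)du=1$, $\int uK(u)du=0$, and $\mu_2(K):=\int u^2K(u)du$ is finite.
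\item[(A.2)] $h\to0$ and $A(m)/h\to0$, where $A(m):=E[N^{-1}1_{\{N\neq0\}}]$.
\item[(A.3)] $G^\star$ has three derivatives.
\item[(A.4)] $\rho$ is continuous at $z$.
\item[(A.5)] $\rho$ has three derivatives.
\end{itemize}
The original proof also takes for granted that covariate values far from $z$ can be neglected. We make this explicit:
\begin{itemize}
\item[(A.6)] $R(K):=\int K^2(u)du<\infty$ and, for some $I=[z-\delta,z+\delta]\subset S$ with $\delta>0$,
\begin{align*}
T_1&:=\int_{S\setminus I}K_h(z-s)r(s)ds=o(h^2),\\
T_2&:=\int_{S\setminus I}K_h^2(z-s)\frac{r(s)}{g^\star(s)}ds=o(1/h).
\end{align*}
\end{itemize}
For a square integrable kernel with compact support (A.6) is automatic, because $S$ is open and $T_1=T_2=0$ for small $h$.

\begin{theorem}\label{th:main}
Assume (A.1) to (A.4). Whenever the integral $(K_h\circ\rho)(z)$ exists,
\begin{align}
E[\hat f_h(z)]&=\frac{g^\star(z)(K_h\circ\rho)(z)}{m}(1-e^{-m}),\label{eq:mean}\\
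Var[\hat f_h(z)]&=A(m)\frac{g^\star(z)^2}{m}\Big(K_h^2\circ\frac{\rho}{g^\star}\Big)(z)\nonumber\\
&\quad-\big(A(m)+e^{-2m}-e^{-m}\big)\frac{g^\star(z)^2}{m^2}(K_h\circ\rho)^2(z),\label{eq:var}
\end{align}
where both sides of \eqref{eq:var} may be infinite. If (A.5) and (A.6) also hold, then
\begin{equation}\label{eq:mse}
MSE(h,z)=M(h,z)+o(h^4)+o\Big(\frac{A(m)}{h}\Big),
\end{equation}
where
\begin{align*}
M(h,z)&=e^{-2m}f^2(z)+(1-e^{-m})^2\frac{h^4}{4}\Big(\frac{\rho''(z)g^\star(z)}{m}\Big)^2\mu_2^2(K)\\
&\quad-e^{-m}(1-e^{-m})h^2\mu_2(K)\frac{g^\star(z)^2\rho(z)\rho''(z)}{m^2}+\frac{A(m)}{h}f(z)R(K).
\end{align*}
\end{theorem}

The mean and the four terms of $M(h,z)$ are exactly those of \citet{BGM2017}. The statement differs from theirs in three places, where the original cannot hold as printed.

First, their variance has an undefined $n$ instead of $m$ in the first term, and lacks the factor $m^{-2}$ in the second. These are misprints, since the bootstrap variance in their Theorem 4.1 has the form \eqref{eq:var}.

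Second, they do not list (A.6). The next result shows that it cannot simply be omitted, and that it is equivalent to the two expansions on which their proof rests. Let $\beta=\frac12\mu_2(K)g^\star(z)r''(z)$.

\begin{proposition}\label{pr:tail}
Assume (A.1) to (A.5) and $R(K)<\infty$.
\begin{itemize}
\item[(a)] Condition (A.6) holds if and only if
\begin{align*}
E[\hat f_h(z)]&=(1-e^{-m})\big(f(z)+\beta h^2+o(h^2)\big)\quad\mbox{and}\\
Var[\hat f_h(z)]&=\frac{A(m)}{h}\big(f(z)R(K)+o(1)\big).
\end{align*}
\item[(b)] It holds, whatever the support of $K$, if $r$ and $r/g^\star$ are bounded on $S$.
\item[(c)] Without it, $MSE(h,z)$ can be infinite for all $m$ and $h$, even for a homogeneous process and the Gaussian kernel.
\end{itemize}
\end{proposition}

Third, their expansion is printed as
\begin{equation}\label{eq:printed}
\begin{split}
MSE(h,z)=M(h,z)&+o\big(h^2(1-e^{-m})e^{-m}\big)\\
&+o\big(h^4(1-e^{-m})^2\big)+o\Big(\frac{A(m)}{mh}\Big),
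\end{split}
\end{equation}
with an extra factor $1/m$ in the last remainder. This overlooks that $\rho$ is itself of order $m$. Our proof does give \eqref{eq:printed} for bandwidths of the optimal order $m^{-1/5}$, but the formula is false for small bandwidths.

\begin{proposition}\label{pr:rem}
Assume (A.1) to (A.6).
\begin{itemize}
\item[(a)] Formula \eqref{eq:printed} holds if $\liminf mh^5>0$. It also holds if $K$ has compact support and $mh^4\to\infty$.
\item[(b)] If $K$ is symmetric with compact support and $f(z)>0$, then \eqref{eq:printed} holds if and only if $mh^4\to\infty$. In particular it fails for $h=m^{-1/2}$, which satisfies (A.2).
\end{itemize}
\end{proposition}

Theorem \ref{th:main} is proved in Appendix B, and the two propositions in Appendix C.

\section{Further extensions}
\subsection{Resampling bootstrap method}
Take $K\ge0$ and a pilot bandwidth $b$. Let $\hat\rho_b(s)=\sum_{i=1}^NK_b(s-Z_i)/g^\star(Z_i)$, and suppose that $\hat m=\int\hat\rho_b(s)g^\star(s)ds$ is positive and finite. Given the data, the smooth bootstrap of \citet{BGM2017} draws a Poisson number, with mean $\hat m$, of independent values from the density $\hat\rho_bg^\star/\hat m$. This structure is all that the first step of Appendix B uses. Hence \eqref{eq:mean} and \eqref{eq:var} hold under the bootstrap distribution with $(\hat\rho_b,\hat m)$ in place of $(\rho,m)$, and these are the exact formulae of their Theorem 4.1. The asymptotic behaviour of the bootstrap depends on the choice of $b$ and is not treated here.

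\subsection{Other distributions for the number of events}
Suppose that the locations are independent with density $r(Z(\cdot))$, and that $N$ is independent of them but has an arbitrary distribution. Identity \eqref{eq:key} below remains true, with $q=P(N=0)$ and with $A=E[N^{-1}1_{\{N\neq0\}}]$ in place of $A(m)$. Under (A.1) and (A.3) to (A.6) it gives $MSE(h,z)=O(q+h^4+A/h)$ as $h\to0$. So the estimator is consistent as soon as $q$, $h$ and $A/h$ tend to zero.

\section{Conclusions}
We have derived the error formulae of \citet{BGM2017} by treating their estimator as a sample mean. The random sample size enters only through the probability of an empty pattern and the inverse moment $A(m)$. The covariate and the kernel enter only through the first two moments of one summand. Keeping these two parts separate shortens the proof, and it also shows which tail condition and which remainder the theorem needs.

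\section*{Appendix A -- Two elementary tools}
The first tool is the standard construction of a finite Poisson process \citep[Chap.~3]{LastPenrose}: we may take $N$ to be Poisson with mean $m$, and $X_1,X_2,\ldots$ to be independent of $N$ and of each other, with density $\lambda/m$. By (A.3), the image under $Z$ of Lebesgue measure on $W$ has density $g^\star$. Thus, for every Borel set $B$,
\[
P(Z_i\in B)=\frac1m\int_W1_B(Z(u))\rho(Z(u))du=\int_Bf(s)ds,
\]
so the $Z_i$ have density $f$ and lie in $S$ almost surely.

The second tool is Bochner's argument, with a Taylor polynomial subtracted.

\begin{lemmaA}
Let $k\ge0$ be an integer and $\int(1+|u|^k)|L(u)|du<\infty$. Let $\varphi$ be bounded and measurable, with $\varphi(z-t)=p(t)+o(|t|^k)$ as $t\to0$ for a polynomial $p$ of degree at most $k$. Then, as $h\to0$,
\[
\int L(u)\varphi(z-hu)du=\int L(u)p(hu)du+o(h^k).
\]
\end{lemmaA}

\begin{proof}
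The function $\varepsilon(t)=t^{-k}(\varphi(z-t)-p(t))$, $t\neq0$, is bounded and tends to zero as $t\to0$. The two integrals differ by $h^k\int u^kL(u)\varepsilon(hu)du$, which is $o(h^k)$ by dominated convergence.
\end{proof}

\section*{Appendix B -- Proof of Theorem \ref{th:main}}
\emph{Step 1: the exact formulae.} Put $q=P(N=0)=e^{-m}$ and
\[
Y_i=g^\star(z)\frac{K_h(z-Z_i)}{g^\star(Z_i)}.
\]
The $Y_i$ are independent of $N$ and of each other. Since $Z_i$ has density $rg^\star$,
\[
a_1:=E[Y_i]=g^\star(z)(K_h\circ r)(z),\qquad
a_2:=E[Y_i^2]=g^\star(z)^2\Big(K_h^2\circ\frac{r}{g^\star}\Big)(z).
\]
Given $N=0$, the estimator is zero. Given $N=n\ge1$, it is the average of $Y_1,\ldots,Y_n$, which has mean $a_1$ and variance $(a_2-a_1^2)/n\in[0,\infty]$. Hence $E[\hat f_h(z)]=(1-q)a_1$, which is \eqref{eq:mean}, and for every real $c$
\begin{equation}\label{eq:key}
E\big[(\hat f_h(z)-c)^2\big]=qc^2+(1-q)(a_1-c)^2+A(m)(a_2-a_1^2).
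\end{equation}
The choice $c=(1-q)a_1$ gives $Var[\hat f_h(z)]=q(1-q)a_1^2+A(m)(a_2-a_1^2)$, which is \eqref{eq:var}.

\medskip\noindent
\emph{Step 2: the expansion.} Split the integrals $a_1$ and $a_2$ into their parts over $I$ and over $S\setminus I$, and substitute $s=z-hu$ in the former. On $I$ the functions $r$ and $r/g^\star$ are continuous, hence bounded. For $a_1$, apply Lemma A with $L=K$, $\varphi=r1_I$, $k=2$ and $p(t)=r(z)-r'(z)t+r''(z)t^2/2$. For $a_2$, apply it with $L=K^2$, $\varphi=(r/g^\star)1_I$, $k=0$ and $p=r(z)/g^\star(z)$. By (A.1), and with $\beta=\frac12\mu_2(K)g^\star(z)r''(z)$ as before,
\begin{equation}\label{eq:moments}
\begin{split}
a_1&=f(z)+\beta h^2+o(h^2)+g^\star(z)T_1,\\
a_2&=f(z)R(K)/h+o(1/h)+g^\star(z)^2T_2.
\end{split}
\end{equation}
By (A.6), the terms in $T_1$ and $T_2$ are absorbed in the remainders. The choice $c=f(z)$ in \eqref{eq:key} now gives
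\[
MSE(h,z)=\beta^2h^4+A(m)(a_2-a_1^2)+o(h^4)+O(q).
\]
By its definition, $M(h,z)=\beta^2h^4+A(m)f(z)R(K)/h+O(q)$. Moreover $q=o(A(m))$, because $A(m)\ge P(N=1)=mq$. Subtracting,
\begin{equation}\label{eq:diff}
MSE(h,z)-M(h,z)=A(m)\Big(a_2-\frac{f(z)R(K)}{h}-a_1^2+o(1)\Big)+o(h^4).
\end{equation}
The bracket is $o(1/h)$ by \eqref{eq:moments}, and this proves \eqref{eq:mse}. \qed

\section*{Appendix C -- Proofs of Propositions \ref{pr:tail} and \ref{pr:rem}}

\begin{proof}[Proof of Proposition \ref{pr:tail}]
(a) Under either side of the equivalence, $a_1$ exists and is bounded for large $m$. Step 1 and the bound $q\le A(m)/m$ then give
\[
E[\hat f_h(z)]=(1-q)a_1,\qquad Var[\hat f_h(z)]=A(m)\big(a_2+O(1)\big).
\]
The derivation of \eqref{eq:moments} used no bound on $T_1$ or $T_2$. As $g^\star(z)>0$, the two stated expansions are therefore equivalent to $T_1=o(h^2)$ and $T_2=o(1/h)$.

(b) Apply Lemma A with $p=0$, first to $L=K$, $\varphi=r1_{S\setminus I}$, $k=2$, and then to $L=K^2$, $\varphi=(r/g^\star)1_{S\setminus I}$, $k=0$. This gives $T_1=o(h^2)$ and $hT_2=o(1)$.

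(c) Let $W=\{(x,y):|x|<1,\ 0<y<(1-x^2)^3\}$ and $Z(x,y)=x$. Let $r$ be constant and $K$ Gaussian. Then $g^\star(s)=(1-s^2)^31_{\{|s|<1\}}$ has two continuous derivatives, so (A.1) and (A.3) to (A.5) hold. For any $z\in S$ and $h>0$, $a_1$ is finite, whereas $a_2$ is a positive multiple of
\[
\int_{-1}^1\frac{K_h^2(z-s)}{(1-s^2)^3}ds=\infty.
\]
By \eqref{eq:key}, $MSE(h,z)=\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:rem}]
We have $E[(N+1)^{-1}1_{\{N\neq0\}}]=P(N\ge2)/m$, and $1/(n+1)\le1/n\le2/(n+1)$ for $n\ge1$. So $A(m)$ has exact order $1/m$, and (A.2) says that $h\to0$ and $mh\to\infty$. Since $q\to0$ and $q\le A(m)/m$, formula \eqref{eq:printed} is equivalent to
\begin{equation}\label{eq:printed2}
MSE(h,z)-M(h,z)=o(h^4)+o\Big(\frac{A(m)}{mh}\Big).
\end{equation}

(a) If $\liminf mh^5>0$, then $A(m)/h=O(h^4)$, and \eqref{eq:mse} implies \eqref{eq:printed2}. Now let $K$ have compact support. Then $T_2=0$ for small $h$. As $r/g^\star$ is differentiable at $z$, Lemma A applies to $a_2$ with $k=1$ and gives
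\[
a_2=\frac{f(z)R(K)}{h}-\gamma+o(1),\qquad
\gamma=g^\star(z)^2\Big(\frac{r}{g^\star}\Big)'(z)\int uK^2(u)du.
\]
Hence \eqref{eq:diff} becomes
\begin{equation}\label{eq:sharp}
MSE(h,z)-M(h,z)=-A(m)\big(\gamma+f^2(z)+o(1)\big)+o(h^4).
\end{equation}
If $mh^4\to\infty$, the right-hand side is $o(h^4)$, and \eqref{eq:printed2} follows.

(b) Sufficiency is part of (a). Conversely, suppose that \eqref{eq:printed2} holds. Its right-hand side is $o(h^4)+o(A(m))$, because $mh\to\infty$. For symmetric $K$ we have $\gamma=0$, so \eqref{eq:sharp} yields $A(m)(f^2(z)+o(1))=o(h^4)$. As $f(z)>0$, this forces $A(m)=o(h^4)$, that is, $mh^4\to\infty$.
\end{proof}

\end{document}
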